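# Adding level sets of supersolutions: the Brunn–Minkowski inequality for Hessian capacities without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Let $P$ be a homogeneous hyperbolic polynomial on the symmetric matrices, elliptic and affine in every rank-one direction. We prove that the closed level sum of two viscosity supersolutions of $P(D^2u)=0$ is again a supersolution. Neither convexity nor smoothness is required. We deduce the Brunn–Minkowski inequality, on arbitrary nonempty compact sets, for the $k$-Hessian capacity in $\mathbb R^n$ when $k<n/2$ and for the complex $k$-Hessian capacity in $\mathbb C^n$ when $k<n$. The main tool is an inequality for the parallel sum of indefinite matrices.*

Keywords: Level sum, parallel sum, hyperbolic polynomial, viscosity solution, Hessian capacity.

## 1. INTRODUCTION

Two functions $f,g:\mathbb R^N\to\overline{\mathbb R}$ can be combined into their level sum

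$$[f\Delta g](z):=\operatorname*{Inf}_{x+y=z}\ f(x)\vee g(y),\tag{1.1}$$

so named because $\{f\Delta g<\alpha\}=\{f<\alpha\}+\{g<\alpha\}$. Seeger and Volle [24] studied this operation alongside the inf-convolution $[f\,\square\,g](z):=\operatorname{Inf}_{x+y=z}\{f(x)+g(y)\}$, and computed its subdifferential for convex $f$ and $g$. We turn to second order and to nonconvex functions, and look for elliptic equations whose supersolutions are preserved by $\Delta$. Such an equation allows one to compare the potential of a Minkowski sum with the potentials of its summands.

Let $\mathbb S_N$ be the space of real symmetric $N\times N$ matrices, and write $X[\xi]:=\langle X\xi,\xi\rangle$. A real homogeneous polynomial $P$ of degree $k\ge1$ on $\mathbb S_N$, with $P(I)>0$, will be called *admissible* if:

**(H1)** for every $X$, the roots of $s\mapsto P(X+sI)$ are real, and they are negative when $X>0$;

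**(H2)** for every $X$ and $\xi$, the function $t\mapsto P(X+t\,\xi\otimes\xi)$ is affine.

The *cone* $\Gamma$ of $P$ consists of the matrices for which all the roots in (H1) are negative. Here are the cases we have in mind.

*Example 1.1* (real Hessian operators): Take $P=S_k$, the $k$-th elementary symmetric function of the eigenvalues. Up to a factor, this is a derivative of $s\mapsto\det(X+sI)$ at $0$. Thus (H1) follows from Rolle's theorem, and (H2) is inherited from the determinant.

*Example 1.2* (complex and quaternionic Hessian operators): Let $\mathbb R^N=\mathbb K^n$, with $\mathbb K=\mathbb C$ or $\mathbb H$. Let $X_{\mathbb K}$ be the average of $U^TXU$ over the multiplications $U$ by unit scalars. Its eigenvalues form $n$ groups of $m:=\dim_{\mathbb R}\mathbb K$ equal numbers, and $P(X)$ is the $k$-th symmetric function of these $n$ numbers. For $k=n$ this is the complex or the Moore determinant. Its $m$-th power is the real determinant of $X_{\mathbb K}$, and $(\xi\otimes\xi)_{\mathbb K}$ has rank at most $m$, which gives (H2). One passes to $k<n$ as before.

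*Example 1.3* (mixed discriminants): Differentiate $\det$ in $N-k$ positive definite directions. The result satisfies (H1) by Gårding [14], and it clearly satisfies (H2).

*Example 1.4* (dependence on the gradient): Let $L(p)>0$ be continuous and positively homogeneous of degree $0$ in $p\neq0$. Each polynomial $P_p(X)=S_k(L(p)^{1/2}XL(p)^{1/2})$ is admissible. The $q$-Laplacian corresponds to $k=1$ and $L(p)=I+(q-2)\,p\otimes p/|p|^2$.

Our first main result, Theorem 3.1, says that for all these operators the lower-semicontinuous hull of $f\Delta g$ is a supersolution whenever $f$ and $g$ are. The second one, Theorem 5.1, is the inequality

$$\operatorname{Cap}_k(A+B)^{\frac1{N-2k}}\ \ge\ \operatorname{Cap}_k(A)^{\frac1{N-2k}}+\operatorname{Cap}_k(B)^{\frac1{N-2k}}\tag{1.2}$$

for all nonempty compact sets $A,B\subset\mathbb R^N$. Here $k<N/2$, and $\operatorname{Cap}_k$ is the real $k$-Hessian capacity ($N=n$) or the complex one ($N=2n$). For the other operators of Examples 1.1–1.3 with $k<N$, we obtain the corresponding inequality for a radius read off the potential at infinity (Theorem 4.2). Equality holds for homothetic convex sets. We do not determine all the equality cases.

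The comparison of a potential with a level sum goes back to Gabriel [13], Lewis [20] and Borell [7]. Borell proved (1.2) for $k=1$ and convex bodies, and this was extended to quasilinear capacities in [11] and [2]. Akman [1] recently removed the convexity assumption for the $q$-Laplacian, and also settled the equality cases; see Clark and Laugesen [10] for Riesz capacities. For real Hessian operators, the preprint [8] treats convex bodies by means of the support functions of the level sets. To our knowledge, (1.2) is new for nonconvex sets for every $k\ge2$.

The obstacle for $k\geq2$ is the following. When $k=1$, the Hessians of supersolutions fill a half-space, so they can be averaged. When $k\ge2$, they fill the complement of a convex cone. The usual substitute is convexity with respect to the inverse Hessian, as in Alvarez, Lasry and Lions [3], or to the radii of curvature of the level sets, as in Bianchini, Longinetti and Salani [5]. Both are conditions on positive definite matrices. We replace them by a count of roots that remains valid for indefinite ones.

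## 2. THE PARALLEL SUM OF INDEFINITE MATRICES

We use the following facts of Gårding [14] (see also [17]). The set $\Gamma$ is an open convex cone, and it is the component of $\{P\ne0\}$ containing $I$. For any $E\in\Gamma$, the roots of $s\mapsto P(X+sE)$ are real. They are all negative if and only if $X\in\Gamma$, and all nonpositive if and only if $X\in\overline\Gamma$. In particular, $P(X+iE)\neq0$ for $E>0$, and both $\Gamma$ and $\overline\Gamma$ are stable under addition of positive semidefinite matrices.

### 2.1. Counting roots

Put $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. A real homogeneous polynomial $h$ on $\mathbb R^m$ with $h(\mathbf 1)>0$ is *stable* if $h(t)\ne0$ whenever all the $t_i$ have positive imaginary part. By homogeneity, $h$ is then positive on the open positive orthant. For real $t$, the roots of $s\mapsto h(t+s\mathbf 1)$ are real, and we denote by $\nu_h(t)$ the number of positive ones, counted with multiplicity.

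The first statement is a known inequality of Weyl type (cf. Gurvits [16]).

PROPOSITION 2.1: *If $h$ is stable, then $\nu_h(x+y)\le\nu_h(x)+\nu_h(y)$ for all $x,y\in\mathbb R^m$.*

*Proof:* By the theorem of Helton and Vinnikov [18], in the form given in [21], a ternary form that is hyperbolic in the last variable has a symmetric determinantal representation. Thus

$$h(\alpha x+\beta y+s\mathbf 1)=h(\mathbf 1)\det(\alpha A+\beta B+sI)$$

for some real symmetric $A$ and $B$. The three counts are the numbers of negative eigenvalues of $A+B$, $A$ and $B$. If $A$ and $B$ are nonnegative on subspaces of codimensions $i$ and $j$, then $A+B$ is nonnegative on a subspace of codimension at most $i+j$. ■

### 2.2. The effect of inversion

Write $1/t:=(1/t_1,\dots,1/t_m)$. If $h$ is stable and affine in each variable, then

$$h^*(t):=t_1\cdots t_m\,h(1/t)$$

is again a stable polynomial. This is the duality of Choe, Oxley, Sokal and Wagner [9]. Let $\operatorname{neg}(t)$ be the number of negative coordinates of $t$.

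PROPOSITION 2.2: *Let $h$ be stable and affine in each variable. If $t\in\mathbb R^m$ has nonzero coordinates and $h(t)\ne0$, then*

$$\nu_h(t)+\nu_{h^*}(1/t)=\operatorname{neg}(t).\tag{2.1}$$

*Proof:* Consider the set of $t\in\mathbb C^m$ with $\operatorname{Im}t_i\ge0$ for all $i$ and $h(t)\ne0$. It is star-shaped about $i\mathbf 1$, so $h$ has there a continuous argument $\theta_h$. We normalize it to vanish on the open positive orthant, and let $\arg$ take values in $[0,\pi]$.

For real $t$, write $h(t+s\mathbf 1)=h(\mathbf 1)\prod_j(s-s_j)$. The identity $\theta_h(t+s\mathbf 1)=\sum_j\arg(s-s_j)$ holds for large real $s$. By continuity it holds on the closed upper half-plane minus the roots. Taking $s=0$ gives $\theta_h(t)=\pi\nu_h(t)$ if $h(t)\neq0$. The same applies to $h^*$.

Next, $h^*(1/\bar t)=\overline{h(t)}/(\bar t_1\cdots\bar t_m)$. Hence

$$\theta_{h^*}(1/\bar t)=\sum_i\arg t_i-\theta_h(t)$$

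modulo $2\pi$, at all points of the above set with nonzero coordinates. These points form a connected set, and both sides are continuous and vanish at $\mathbf 1$. So the equality is exact. For real $t$ it is (2.1). ■

### 2.3. The matrix inequality

When $X+Y>0$, the largest $Z$ satisfying (2.2) below is the parallel sum $X(X+Y)^{-1}Y$ of Anderson and Duffin [4]. Neither $X$ nor $Y$ has to be semidefinite.

THEOREM 2.1: *Let $\Gamma$ be the cone of an admissible polynomial. Let $a,b>0$, $p\in\mathbb R^N$, and let $X,Y,Z\in\mathbb S_N$ satisfy*

$$Z[\xi+\eta]\le X[\xi]+Y[\eta]\qquad\text{for all }\xi,\eta\in\mathbb R^N.\tag{2.2}$$

*If $Z-\dfrac{p\otimes p}{a+b}\in\Gamma$, then $X-\dfrac{p\otimes p}{a}\in\Gamma$ or $Y-\dfrac{p\otimes p}{b}\in\Gamma$.*

*Proof:* We first show that one of the last two matrices lies in $\overline\Gamma$. Suppose that neither does. Taking $\eta=-\xi$ in (2.2) gives $X+Y\ge0$. After adding a small positive multiple of $I$ to $X$ and $Y$, we may assume that both are invertible and that $X+Y>0$. There is then a basis $v_1,\dots,v_N$ with

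$$X=\sum_{i=1}^N x_i\,v_i\otimes v_i,\qquad Y=\sum_{i=1}^N y_i\,v_i\otimes v_i,\qquad x_iy_i\neq0,\quad x_i+y_i>0.$$

Put $v_0=p$, $x_0=-1/a$, $y_0=-1/b$, and define $z\in\mathbb R^{N+1}$ by

$$1/z=1/x+1/y.\tag{2.3}$$

Thus $z_0=-1/(a+b)$. Minimizing the right side of (2.2) for fixed $\xi+\eta$ gives $Z\le\sum_{i\ge1}z_i\,v_i\otimes v_i$. With the notation $M(t):=\sum_{i=0}^Nt_i\,v_i\otimes v_i$, we therefore have

$$M(z)\in\Gamma,\qquad M(x)\notin\overline\Gamma,\qquad M(y)\notin\overline\Gamma.$$

The polynomial $h(t):=P(M(t))$ is stable, since the $v_i$ span $\mathbb R^N$. By (H2), it is affine in each variable. As $M(\mathbf 1)>0$, the three conditions above yield $h(z)\neq0$, $\nu_h(z)=0$, $\nu_h(x)\ge1$ and $\nu_h(y)\ge1$. These conditions are open. Moving $x$ and $y$ slightly, with $z$ still given by (2.3), we may also assume that $h(x)h(y)\neq0$.

For $i\ge1$, at most one of $x_i,y_i$ is negative, and $z_i$ is negative exactly when one of them is. For $i=0$, all three numbers are negative. Consequently,

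$$\operatorname{neg}(z)=\operatorname{neg}(x)+\operatorname{neg}(y)-1.$$

By Proposition 2.2, by Proposition 2.1 applied to $h^*$, and by (2.3),

$$\begin{aligned}\nu_h(z)&=\operatorname{neg}(z)-\nu_{h^*}(1/x+1/y)\\&\ge\operatorname{neg}(z)-\nu_{h^*}(1/x)-\nu_{h^*}(1/y)\\&=\nu_h(x)+\nu_h(y)-1\ \ge\ 1.\end{aligned}$$

This is a contradiction.

To pass from $\overline\Gamma$ to $\Gamma$, choose $0<a'<a$ and $0<b'<b$ with $Z-p\otimes p/(a'+b')\in\Gamma$. By the first part we have, say, $X-p\otimes p/a'\in\overline\Gamma$. Since $X\ge Z$ by (2.2), we also have $X-p\otimes p/(a+b)\in\Gamma$. The matrix $X-p\otimes p/a$ is a convex combination of these two with a positive weight on the second, so it belongs to $\Gamma$. ■

## 3. LEVEL ADDITION OF SUPERSOLUTIONS

### 3.1. Supersolutions with infinite values

In this section $(\Gamma_p)_{p\in\mathbb R^N}$ is a family with the following properties:

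- each $\Gamma_p$ is empty or is the cone of an admissible polynomial;
- $\Gamma_{tp}=\Gamma_p$ for all $t>0$;
- the set $\{(p,X):X\in\Gamma_p\}$ is open.

For Examples 1.1–1.3 the family is constant. For Example 1.4 one takes $\Gamma_0=\emptyset$.

A $C^2$ function $\varphi$ *touches* $f$ at $x$ if $\varphi\le f$ near $x$ and $\varphi(x)=f(x)$. In particular, $f(x)$ is then finite. A lower-semicontinuous function $f:\mathbb R^N\to\overline{\mathbb R}$ is a *supersolution* if

$$D^2\varphi(x)\notin\Gamma_{D\varphi(x)}\qquad\text{whenever }\varphi\text{ touches }f\text{ at }x.$$

Supersolutions on an open subset are defined in the same way. Nothing is required where $f=-\infty$, and this is how obstacles will enter. The class is invariant under translations and dilations of the variable, and under multiplication by positive constants.

Recall that $f_j$ *epi-converges* to $f$ if $\liminf f_j(x_j)\ge f(x)$ whenever $x_j\to x$, and if for each $x$ some sequence $x_j\to x$ has $f_j(x_j)\to f(x)$. Every sequence of functions on $\mathbb R^N$ has an epi-convergent subsequence, and the limit is lower-semicontinuous [22, Chapter 7]. We record the usual stability property.

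PROPOSITION 3.1: *An epi-limit of supersolutions is a supersolution.*

*Proof:* Let $\varphi$ touch the limit $f$ at $x$. After subtracting $|\cdot-x|^4$ from $\varphi$, the point $x$ is the only minimizer of $f-\varphi$ on a small closed ball. Minimizers $x_j$ of $f_j-\varphi$ on that ball then tend to $x$, and the minimal values tend to $0$. So $D^2\varphi(x_j)\notin\Gamma_{D\varphi(x_j)}$ for large $j$, and this condition is closed. ■

### 3.2. The inf-convolution of exponentials

We denote by $\operatorname{cl}$ the lower-semicontinuous hull, and regard $\exp$ as a homeomorphism from $\overline{\mathbb R}$ onto $[0,+\infty]$.

PROPOSITION 3.2: *If $f$ and $g$ are supersolutions, then so is $\log\operatorname{cl}(e^f\,\square\,e^g)$.*

*Proof:* Put $H=\operatorname{cl}(e^f\,\square\,e^g)$, and let $\varphi$ touch $\log H$ at $z_0$. Set

$$\psi=e^\varphi,\qquad c=\psi(z_0),\qquad p=D\psi(z_0),\qquad Z=D^2\psi(z_0).$$

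Since $D\varphi(z_0)=p/c$ and $cD^2\varphi(z_0)=Z-p\otimes p/c$, we must show that $Z-p\otimes p/c\notin\Gamma_p$. We may assume that $\Gamma_p\neq\emptyset$.

Choose $x_j,y_j$ with $x_j+y_j\to z_0$, $e^{f(x_j)}\to a$ and $e^{g(y_j)}\to b$, where $a+b=c$. Along a subsequence, $e^{f(x_j+\cdot)}$ and $e^{g(y_j+\cdot)}$ epi-converge to functions $F$ and $G$. By Proposition 3.1, $\log F$ and $\log G$ are supersolutions. The definition of epi-convergence gives $F(0)\le a$, $G(0)\le b$, and

$$F(x)+G(y)\ge H(z_0+x+y)\ge\psi(z_0+x+y)\qquad\text{near }(0,0).\tag{3.1}$$

It follows that $F(0)=a$ and $G(0)=b$.

If $a=0$, take $x=0$ in (3.1). Then $\varphi(z_0+\cdot)$ touches $\log G$ at $0$, and we are done. The case $b=0$ is symmetric.

Let $a,b>0$. Inequality (3.1) persists near $(0,0)$ if $F$ and $G$ are truncated at height $c+1$, so we can apply the theorem on sums [12, Theorem 3.2]. For each $\varepsilon>0$ it gives matrices $X,Y$ with

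$$(Z-2\varepsilon Z^2)[\xi+\eta]\le X[\xi]+Y[\eta]\qquad\text{for all }\xi,\eta.$$

Moreover, $(a,p,X)$ is a limit of values, gradients and Hessians of functions touching $F$, and $(b,p,Y)$ is such a limit for $G$. Taking logarithms of these functions and passing to the limit, we obtain

$$X-p\otimes p/a\notin\Gamma_p,\qquad Y-p\otimes p/b\notin\Gamma_p.$$

Theorem 2.1 now gives $Z-2\varepsilon Z^2-p\otimes p/c\notin\Gamma_p$. Let $\varepsilon\to0$. ■

### 3.3. Passage to the level sum

THEOREM 3.1: *Let $(\Gamma_p)$ be as in Section 3.1. If $f,g:\mathbb R^N\to\overline{\mathbb R}$ are supersolutions, then so is $\operatorname{cl}(f\Delta g)$.*

*Proof:* For $\beta>0$, the function $w_\beta=\beta^{-1}\log\operatorname{cl}(e^{\beta f}\,\square\,e^{\beta g})$ is a supersolution by Proposition 3.2. Since

$$\operatorname{cl}(f\Delta g)\le w_\beta\le\operatorname{cl}(f\Delta g)+\beta^{-1}\log2,$$

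it epi-converges to $\operatorname{cl}(f\Delta g)$ as $\beta\to\infty$. Apply Proposition 3.1. ■

Hypothesis (H2) cannot be omitted, even for smooth convex functions.

*Example 3.1:* The polynomial $P(X)=X_{11}X_{22}$ on $\mathbb S_2$ satisfies (H1), with $\Gamma=\{X_{11}>0,\ X_{22}>0\}$. Both $f(x)=x_1+x_2^2$ and $g(x)=x_2+x_1^2$ are supersolutions. The minimax argument of [24, Proposition 4.1] gives

$$[f\Delta g](z)=z_2+\operatorname*{Max}_{0<\lambda<1}\Big\{\lambda(z_1-z_2)-\frac{\lambda^2}{4(1-\lambda)}-\frac{(1-\lambda)^2}{4\lambda}\Big\}.$$

The maximum is a smooth function of $z_1-z_2$ with positive second derivative. So the Hessian of $f\Delta g$ lies in $\Gamma$ everywhere.

## 4. THE BRUNN–MINKOWSKI INEQUALITY VIA LEVEL ADDITION

From now on $\Gamma_p=\Gamma$ is the cone of a single admissible polynomial $P$ of degree $k<N$. We also assume that $P$ is *isotropic*, that is, $DP(I)$ is a multiple of the trace.

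This holds in Examples 1.1 and 1.2. In Example 1.3 it can be arranged by a linear change of variables, which respects Minkowski addition. Indeed, there $P\ge cS_k$ on positive definite matrices for some $c>0$, and $k<N$. So $P$ attains its minimum on $\{Q>0:\det Q=1\}$ at some $Q$, and $X\mapsto P(Q^{1/2}XQ^{1/2})$ is isotropic. This normalization is of the kind used in [16].

### 4.1. Extremal functions

By (H2), isotropy and Euler's identity, $P(I-s\,e\otimes e)=P(I)(1-sk/N)$ for every unit vector $e$. Hence

$$X_e:=I-\tfrac Nk\,e\otimes e\in\partial\Gamma.$$

Put $\gamma=2-N/k<1$. For $r>0$ define

$$\phi_r(x):=\begin{cases}[\,1-(|x|/r)^\gamma\,]_+&\text{if }\gamma<0,\\ [\,\log(|x|/r)\,]_+&\text{if }\gamma=0,\\ [\,|x|^\gamma-r^\gamma\,]_+&\text{if }\gamma>0.\end{cases}$$

For $|x|>r$, the Hessian of $\phi_r$ is a positive multiple of $X_{x/|x|}$.

A continuous function is a *subsolution* if its mollifications have Hessians in $\overline\Gamma$. This property is local. It is preserved by finite maxima, because $\overline\Gamma$ is a closed convex cone containing the positive semidefinite matrices. In particular, $\phi_r$ is a subsolution.

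PROPOSITION 4.1: *Let $\Omega$ be bounded and open, and let $v$ be a subsolution on $\mathbb R^N$. Let $w:\overline\Omega\to\mathbb R\cup\{+\infty\}$ be lower-semicontinuous and a supersolution in $\Omega$. If $v\le w$ on $\partial\Omega$, then $v\le w$ in $\Omega$.*

*Proof:* Suppose not. Let $\tilde v$ be a fine mollification of $v$ plus $\varepsilon|x|^2$, with $\varepsilon>0$ small. Then $\tilde v-w$ attains its maximum inside $\Omega$. Up to a constant, $\tilde v$ touches $w$ there, although $D^2\tilde v\in\Gamma$. ■

Let $K$ be a nonempty compact set. A *competitor* for $K$ is a subsolution $v$ on $\mathbb R^N$, with $v\le0$ on $K$, such that

$$v\le1\quad\text{if }\gamma<0,\qquad\qquad\operatorname{Sup}\,(v-\phi_1)<+\infty\quad\text{if }\gamma\ge0.$$

The *extremal function* $V_K$ is the supremum of all competitors. It is lower-semicontinuous and vanishes on $K$. If $K$ lies in the closed ball of radius $R$ about $0$, then $V_K\ge\phi_R$.

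PROPOSITION 4.2: *The function $V_K$ is a supersolution in $\mathbb R^N\setminus K$.*

*Proof:* This is Perron's argument. Suppose that $\varphi$ touches $V_K$ at $x_0\notin K$ and that $D^2\varphi(x_0)\in\Gamma$. Choose a small closed ball $D$ about $x_0$, disjoint from $K$, and small $\varepsilon,\delta>0$. We can arrange that $\tilde\varphi=\varphi-\varepsilon|\cdot-x_0|^2+\delta$ has Hessian in $\Gamma$ on $D$ and satisfies $\tilde\varphi<V_K$ on $\partial D$.

By compactness, some finite maximum $v$ of competitors exceeds $\tilde\varphi$ on $\partial D$. Replace $v$ by $v\vee\tilde\varphi$ in $D$. The result is a competitor; when $\gamma<0$, the bound by $1$ follows from Proposition 4.1 with $w=1$. Its value at $x_0$ exceeds $V_K(x_0)$, which is absurd. ■

### 4.2. The extremal function of a Minkowski sum

THEOREM 4.1: *Let $P$ be admissible and isotropic, of degree $k<N$. Let $A,B$ be nonempty compact sets, and let $\lambda,\mu>0$ with $\lambda+\mu=1$. Then*

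$$V_{\lambda A+\mu B}(\lambda x+\mu y)\le V_A(x)\vee V_B(y)\qquad\text{for all }x,y\in\mathbb R^N.\tag{4.1}$$

*Proof:* Put $C=\lambda A+\mu B$. Let $f$ be equal to $V_A(\cdot/\lambda)$ outside $\lambda A$ and to $-\infty$ on $\lambda A$. Define $g$ in the same way from $B$ and $\mu$. Both are supersolutions by Proposition 4.2. By Theorem 3.1, so is $w=\operatorname{cl}(f\Delta g)$.

Let $A$ and $B$ lie in the ball of radius $R$ about $0$. We claim that

$$w\ge\phi_R\qquad\text{outside }C.\tag{4.2}$$

Indeed, let $z=\lambda x+\mu y\notin C$. Then $x\notin A$ or $y\notin B$, so $f(\lambda x)\vee g(\mu y)\ge0$. If $|z|>R$, then one of $x,y$ has norm at least $|z|$, so this maximum is at least $\phi_R(z)$. Since $C$ is closed and $\phi_R$ is continuous, (4.2) follows.

Let $v$ be a competitor for $C$, and put $v_\varepsilon=(1-\varepsilon)v-\varepsilon$ with $0<\varepsilon<1$. The open set $\Omega=\{v_\varepsilon>\phi_R\}$ is bounded, by the growth condition on $v$, and its closure misses $C$. By (4.2), $v_\varepsilon\le w$ outside $\Omega\cup C$, and in particular on $\partial\Omega$. By Proposition 4.1 the same is true in $\Omega$.

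Letting $\varepsilon\to0$ and taking the supremum over $v$, we get $V_C\le w\le f\Delta g$ outside $C$. This proves (4.1) when $\lambda x+\mu y\notin C$. In the remaining case its left side is zero. ■

*Remark 4.1:* For the complex Monge–Ampère operator, $V_K$ is Siciak's extremal function, and (4.1) also follows from his formula $V_{A\times B}(x,y)=V_A(x)\vee V_B(y)$; see [19, Chapter 5].

### 4.3. The radius of a compact set

Define

$$\rho(K):=\operatorname{Sup}\{r>0:\ V_K(x)\le\phi_r(x)\text{ for all large }|x|\},$$

with $\rho(K)=0$ if there is no such $r$. Equivalently, with limits taken as $|x|\to\infty$,

$$\begin{aligned}\rho(K)^{-\gamma}&=\liminf|x|^{-\gamma}(1-V_K(x))&&\text{if }\gamma<0,\\ \log\rho(K)&=\liminf\,(\log|x|-V_K(x))&&\text{if }\gamma=0,\\ \rho(K)^{\gamma}&=\liminf\,(|x|^\gamma-V_K(x))&&\text{if }\gamma>0.\end{aligned}$$

The radius $\rho$ is finite and increasing with respect to inclusion. It is translation invariant because $\gamma<1$. Finally, $V_{sK}(sx)=s^{\gamma\vee0}V_K(x)$ gives $\rho(sK)=s\rho(K)$ for $s>0$.

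THEOREM 4.2: *Let $P$ be admissible and isotropic, of degree $k<N$. For all nonempty compact sets $A,B\subset\mathbb R^N$,*

$$\rho(A+B)\ge\rho(A)+\rho(B).$$

*Proof:* Put $a=\rho(A)$ and $b=\rho(B)$. If $ab=0$, it suffices to note that $A+B$ contains a translate of each summand. Otherwise apply (4.1) to $A/a$ and $B/b$, with $\lambda=a/(a+b)$ and $x=y$. For each $r<1$ and all large $|x|$,

$$V_{(A+B)/(a+b)}(x)\le V_{A/a}(x)\vee V_{B/b}(x)\le\phi_r(x).$$

Hence $\rho(A+B)/(a+b)\ge1$. ■

## 5. RADIUS AND HESSIAN CAPACITY

It remains to express the capacity in terms of $\rho$. In this section $k<N/2$, and we write

$$d=N/k-2>0,\qquad\Phi(x)=-|x|^{-d},\qquad u_K=V_K-1.$$

### 5.1. Behaviour at infinity

We need the nondegeneracy condition

$$DP(X_e)>0\qquad\text{for every unit vector }e,\tag{5.1}$$

where $DP(X_e)$ is identified with a symmetric matrix. It holds in Examples 1.1 and 1.2 when $k<n$ (with $n=N$ in the real case). There the relevant eigenvalues are $(1,\dots,1,1-n/k)$, and the partial derivatives of the $k$-th symmetric function at this point are $\frac1k\binom{n-2}{k-1}$ and $\binom{n-1}{k-1}$.

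The next proof uses the sliding paraboloids of Savin [23].

PROPOSITION 5.1: *Let $P$ be admissible and isotropic, with $k<N/2$, and assume (5.1). For every nonempty compact $K$, one has $u_K(x)/\Phi(x)\to\rho(K)^d$ as $|x|\to\infty$.*

*Proof:* Let $c_-=\rho(K)^d$ and $c_+<\infty$ be the lower and upper limits of $u_K/\Phi$. Suppose that $c_-<c_+$.

If $X$ is a positive multiple of $X_e$ and $|\xi|=1$, then $X+\xi\otimes\xi\in\overline\Gamma$. By (H2) and (5.1), $P$ is positive at this matrix, which therefore lies in $\Gamma$. By compactness, there is $\kappa>0$ with

$$cD^2\Phi(x)+\xi\otimes\xi-2\kappa I\in\Gamma\quad\text{for }c\in[c_+,c_++1],\ \ \tfrac12\le|x|\le2,\ \ |\xi|=1.\tag{5.2}$$

Put $\omega=2^{-d}(c_+-c_-)/2$, and fix $0<\sigma\le1/10$ with $\kappa\sigma^2\le\omega$. Let $0<\varepsilon\le\min\{1,\kappa\sigma^2/4\}$. For a suitable large $T$ and a suitable unit vector $e$, the function $u(x)=T^du_K(Tx)$ is a supersolution in $\{|x|>1/4\}$ and satisfies

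$$(c_++\varepsilon)\Phi\le u\le(c_--\varepsilon)\Phi\quad\text{for }|x|\ge\tfrac14,\qquad u(e)\le-c_++\varepsilon.$$

*Step 1.* Let $D$ be the closed ball of radius $1/2$ about $e$. On $D$ put $h=u-(c_++\varepsilon)\Phi$, so that $h\ge0$ and $h(e)\le2\varepsilon$. We show that the compact set $E=\{x\in D:h(x)\le\kappa\sigma^2\}$ has measure

$$|E|\ge(1+1/\kappa)^{-N}|B_\sigma|,\tag{5.3}$$

where $B_\sigma$ is a ball of radius $\sigma$.

By (5.2), if a function touching $h$ inside $D$ has Hessian $M\ge-2\kappa I$, then $M\le I$. Consider the semiconcave function

$$h_\tau(x)=\operatorname*{Min}_{x'\in D}\{h(x')+|x-x'|^2/(2\tau)\}.$$

Let $E_\tau$ be the set of all minimizers of $h_\tau+\frac\kappa2|\cdot-y|^2$, as $y$ ranges over the ball $|y-e|\le\sigma$. The minimal values are at most $2\varepsilon+\kappa\sigma^2/2\le\kappa\sigma^2$. So each $x\in E_\tau$ has $|x-e|\le3\sigma$, and a corresponding $x'$ lies in $E$, with $|x-x'|\le\sigma\sqrt{2\kappa\tau}$. For small $\tau$, the point $x'$ is interior to $D$.

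A function touching $h_\tau$ at $x$ can be translated so as to touch $h$ at $x'$. By Alexandrov's theorem, it follows that $-\kappa I\le D^2h_\tau\le I$ almost everywhere on $E_\tau$. The map $x\mapsto x+Dh_\tau(x)/\kappa$ is Lipschitz from $E_\tau$ onto the ball $|y-e|\le\sigma$. The area formula gives (5.3) for $E_\tau$. Letting $\tau\to0$ gives it for $E$.

*Step 2.* Let $\mathcal L=\operatorname{tr}(DP(X_{x/|x|})D^2)$. By (5.1), this linear operator is uniformly elliptic, and $\mathcal L\Phi=0$ by Euler's identity. Also $\mathcal Lv\ge0$ for smooth subsolutions $v$, since $P\ge0$ on the convex cone $\overline\Gamma$ and $P(X_e)=0$.

Let $v$ be a smooth competitor for $K$, and put $\tilde v(x)=T^d(v(Tx)-1)\le u(x)$. The function $H=(c_--\varepsilon)\Phi-\tilde v$ satisfies $H\ge0$ and $\mathcal LH\le0$ for $|x|>1/4$. On $E$ we have $u\le\frac12(c_++c_-)\Phi$, and hence $H\ge\omega$.

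The weak Harnack inequality [15, Theorem 9.22], applied along a chain of balls, bounds the minimum of $H$ on the unit sphere from below by a multiple of an $L^s$ mean of $H$ over $\{1/2\le|x|\le3/2\}$, for some $s>0$. With (5.3), this gives $H\ge\beta$ on the unit sphere, where $\beta>0$ does not depend on $\varepsilon$, $T$, $e$ or $v$.

Take $\varepsilon<\beta$ and put $c'=c_--\varepsilon+\beta>c_-$. Then $\tilde v\le c'\Phi$ on the unit sphere, and $\tilde v\le0$ everywhere. Compare $\tilde v$ with $c'\Phi+\delta$ on large annuli, by Proposition 4.1, and let $\delta\to0$. We get $\tilde v\le c'\Phi$ for $|x|\ge1$.

By mollification, $V_K$ is the supremum of its smooth competitors. So $u\le c'\Phi$ for $|x|\ge1$, which contradicts the definition of $c_-$. ■

### 5.2. The inequality for capacities

Let $P$ now be the real or the complex $k$-Hessian operator. The upper-semicontinuous subsolutions are the usual $k$-subharmonic functions. Allowing them as competitors does not change $V_K$: their radial mollifications decrease to them, and are eventually at most $\varepsilon$ on $K$.

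Every locally bounded $k$-subharmonic function $v$ has a Hessian measure $\mathcal M[v]\ge0$, which is the weak limit of $P(D^2v_\delta)\,dx$ for its mollifications $v_\delta$. This is due to Trudinger and Wang [25] in the real case and to Błocki [6] in the complex case. Since $P(D^2v_\delta)$ is a divergence, two such functions that agree outside a compact set have the same total mass. The *$k$-Hessian capacity* of $K$ is

$$\operatorname{Cap}_k(K):=\mathcal M[u_K^*](\mathbb R^N),$$

where $u_K^*$ is the upper-semicontinuous regularization of $u_K$. For $k=1$ it is a multiple of the Newtonian capacity.

THEOREM 5.1: *Let $P$ be the $k$-Hessian operator on $\mathbb R^n$, with $N=n$, or the complex $k$-Hessian operator on $\mathbb C^n$, with $N=2n$. Assume that $1\le k<N/2$. There is a constant $m_0>0$, depending only on $P$, such that*

$$\operatorname{Cap}_k(K)=m_0\,\rho(K)^{N-2k}\tag{5.4}$$

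*for every nonempty compact $K$. Consequently, (1.2) holds for all nonempty compact sets $A$ and $B$.*

*Proof:* Let $v_1,v_2$ be bounded $k$-subharmonic functions tending to $0$ at infinity, with $v_1-v_2\ge\varepsilon|x|^{-d}$ for some $\varepsilon>0$ and all large $|x|$. Given a large $T$, choose $\delta>0$ such that $v_1>v_2+\delta$ near $\{|x|=T\}$. Consider the function equal to $v_1$ for $|x|<T$ and to $v_1\vee(v_2+\delta)$ elsewhere. It is $k$-subharmonic and agrees with $v_2+\delta$ near infinity. Hence $\mathcal M[v_1](\{|x|<T\})\le\mathcal M[v_2](\mathbb R^N)$, and letting $T\to\infty$ gives

$$\mathcal M[v_1](\mathbb R^N)\le\mathcal M[v_2](\mathbb R^N).\tag{5.5}$$

For $c>0$, the function $(c\Phi)\vee(-1)$ has total mass $c^km_0$, where $0<m_0<\infty$ is the mass of $\Phi\vee(-1)$. By Proposition 5.1, we can apply (5.5) to compare $u_K^*$ with this function. We obtain $\operatorname{Cap}_k(K)\le c^km_0$ for $c>\rho(K)^d$, and the reverse inequality for $0<c<\rho(K)^d$. Since $dk=N-2k$, this proves (5.4). Inequality (1.2) now follows from Theorem 4.2. ■
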